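# Probably on the List: Mining Frequent Itemsets of Generic Weight in Unknown Noisy Backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An itemset deserves to be reported if it has a parameter of its own in the distribution behind the data. The usual way to find such itemsets is to model the whole distribution. We show that a short list of candidates can be found without any model, provided that the data is noisy, the itemset is frequent, and its parameter is not exceptional.

Take an unknown distribution on $K$ items, multiply the probability of every transaction covering an itemset $X$ by $e^r$, and normalize. Call $r$ admissible if, in the result, $X$ has frequency at least $\pi$ and each item is absent with probability at least $b$ given all the others. Fix $0<\varepsilon<1/2$. From $N\ge K^\varepsilon$ transactions, our algorithm builds a list of $O(KN^{1+\varepsilon})$ itemsets in time $K^2N^{O(1)}$. For $|X|\le L$, the probability that $X$ is missing, integrated over all admissible $r$, is at most
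$$b^{-O(L)}\,\pi^{-O(\log L)}\,N^{-1/2+\varepsilon}.$$
The exponent $1/2$ is optimal even with unlimited computation, and the exponent in the list size is nearly optimal for large $L$. As a consequence, one list captures most of the Bayesian score of frequent itemsets, for every prior on noisy exponential models whose parameters have bounded conditional densities.

**Keywords:** itemset mining, exponential models, pattern explosion, smoothed analysis, defensive forecasting

## 1 Introduction

Frequent itemsets are easy to define, but there are too many of them, and most are explained by the others. Tatti [17] proposed a principled alternative: an itemset matters if it is a parameter of the exponential model that generated the data. Its score is the posterior probability of this event. Since general exponential models are hard to fit, the computation in [17] is restricted to decomposable models and uses a Markov chain whose running time is chosen heuristically.

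This leaves a basic question. Can we find the itemsets that have a parameter of their own when the rest of the distribution is too complicated to model?

**Example 1.** A hidden coin decides whether the items of a transaction appear independently with probability $1/4$ or with probability $3/4$. In addition, transactions covering one itemset $X$ of size $L$ are made $e^r$ times more likely, for a small $r$. All $\binom KL$ itemsets of size $L$ are frequent, and all deviate from the independence model. If we knew about the coin, we could correct for it. In general we do not know the background, and it may have no short description.

There is also a well-known computational obstacle.

**Example 2.** Let $|X|=L\ge3$ and $p(t)\propto\exp\big((-1)^{|t\cap X|}/2\big)$. Any $L-1$ items are independent fair coins. Finding $X$ is the sparse noisy parity problem, which is believed to require time $K^{\Omega(L)}$. Now multiply the probability of the transactions covering $X$ by $e^r$. For every $r\ne0$ the items of $X$ become pairwise correlated, so this background hides $X$ only near one value of $r$.

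A more elaborate background might hide $X$ over a whole range of $r$, for instance by surrounding it with decoys as in Example 1. Our main result is that no noisy background can do this. A single algorithm works for all of them, and for a frequent itemset the weights at which it is likely to fail have measure $O(N^{-1/2+\varepsilon})$. No algorithm with a short output can do better than order $N^{-1/2}$, even on independent items.

The background may have hidden variables, hard constraints, rare items, and interactions of any order and number. Only one real number, the weight of $X$, has to be generic. For a fixed noise level and frequency threshold, the running time is $K^{2+O(\varepsilon)}$, where the constant in the exponent does not depend on $L$.

Section 2 states the results. Section 3 constructs the statistical tests, and Section 4 combines them into the mining algorithm. Earlier work is discussed in Section 5, and Section 6 concludes. All proofs are in the Appendix.

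## 2 Itemsets in Unknown Backgrounds

### 2.1 Definitions

Let $A$ be a set of $K$ items. Transactions and itemsets are subsets of $A$. We write $S_X(t)=1$ if $t$ *covers* $X$, that is, $X\subseteq t$, and $S_X(t)=0$ otherwise. A dataset $D$ consists of $N$ independent transactions from a distribution $p$, and $\mathit{fr}(X)=p(S_X=1)$ is the true frequency. We write $\log$ for the binary logarithm. Running times count arithmetic operations, comparisons and square roots on real numbers.

We call $p$ *$b$-noisy* if
$$(1-b)\,p(t-a)\ \ge\ b\,p(t)\qquad\text{for all transactions } t \text{ and all } a\in t. \tag{1}$$
In words, each item is absent with probability at least $b$, whatever the values of the other items. The condition is one-sided, so items may be arbitrarily rare.

A *background* is any distribution $p^\circ$ on transactions. Giving $X$ the *weight* $r$ produces
$$p_r(t)\ \propto\ p^\circ(t)\exp\big(rS_X(t)\big).$$
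Given $b$ and $\pi$, let $J$ be the set of *admissible* weights, those for which $p_r$ is $b$-noisy and $\mathit{fr}(X)\ge\pi$.

Since the background is arbitrary, $X$ is not identifiable, and we ask for a list $\mathcal L$ that contains it. The *blind spot* of an algorithm is
$$\mathit{blind}(p^\circ,X)=\int_J P_{D\sim p_r}(X\notin\mathcal L)\,dr .$$
If $r$ is drawn from any density on $J$ bounded by $1/\sigma$, then $X$ is missed with probability at most $\mathit{blind}(p^\circ,X)/\sigma$.

**Example 3.** Take any distribution and delete each item independently with probability $b$. The result is $b$-noisy, and it remains $b/3$-noisy when an itemset is given a weight $r\le1$.

Some condition of this kind is necessary. Suppose that the background consists of $L$ fair coins, each copied to $K/L$ items. Then $(K/L)^L$ different itemsets produce the same distributions $p_r$, and no short list contains them all.

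### 2.2 The Main Result

**Theorem 4.** *Fix $0<\varepsilon<1/2$. There are a constant $C=C(\varepsilon)$, an absolute constant $c$, and a randomized algorithm with the following properties. Given $b,\pi\in(0,1/2]$, an integer $L\ge2$, and $N\ge K^\varepsilon$ transactions, it runs in time $CK^2N^c$ and outputs a downward closed family $\mathcal L$ of at most $CKN^{1+\varepsilon}$ itemsets. For every background $p^\circ$ and every itemset $X$ with $|X|\le L$,*
$$\mathit{blind}(p^\circ,X)\ \le\ \eta:=b^{-CL}\,\pi^{-C\log L}\,N^{-1/2+\varepsilon}.$$

In a $b$-noisy distribution $\mathit{fr}(X)\le(1-b)^{|X|}$. Hence $L=\max(2,\lceil \ln(1/\pi)/b\rceil)$ covers all frequent itemsets. For fixed $b$, the factor in front of $N^{-1/2+\varepsilon}$ is then $(1/\pi)^{O(\log\log(1/\pi))}$. In comparison, the number of frequent itemsets can be $K^{\Omega(\log(1/\pi))}$.

Let us connect the theorem to the score of [17]. An exponential model $M$ has a downward closed family $\mathit{fam}(M)$ and distributions proportional to $\exp\big(\sum_X r_XS_X\big)$, where $X$ ranges over the nonempty members of the family. Given a prior on models and parameters, set
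$$sc_\pi(X)=P\big(X\in\mathit{fam}(M),\ \mathit{fr}(X)\ge\pi\mid D\big).$$
This is the posterior score of [17] if all itemsets of the models are $\pi$-frequent.

**Corollary 5.** *Consider any prior supported on $b$-noisy distributions such that each $r_X$, given the model and the other parameters, has a density bounded by $1/\sigma$. Run the algorithm of Theorem 4 with $L\ge\ln(1/\pi)/b$. If $D$ is generated from the prior, then*
$$E\sum_{X\notin\mathcal L}sc_\pi(X)\ \le\ \frac\eta\sigma\,E\,|\mathit{fam}(M)| .$$

Here $E|\mathit{fam}(M)|$ is the expected total score in the sense of [17]. The algorithm does not know the prior, the models need not be decomposable, and the posterior need not be concentrated on one model.

If the subsets of $X$ also have random weights and are frequent enough, the factor $\log L$ disappears.

**Theorem 6.** *Let $|X|\le L$ and $0<\sigma\le1$. Starting from any background, give each $Z\subseteq X$ with $|Z|\ge2$ an independent weight, uniform on $[-\sigma,\sigma]$. Assume that for all values of these weights the distribution is $b$-noisy and $\mathit{fr}(Y)\ge b^{|Y|}$ for all $Y\subseteq X$. Then the algorithm of Theorem 4, run with $\pi=b^L$, misses $X$ with probability at most $b^{-CL}N^{-1/2+\varepsilon}/\sigma$.*

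For fixed $b$, this takes polynomial time even for itemsets of size $O(\log K)$.

### 2.3 Optimality

The next theorem applies to all algorithms, efficient or not.

**Theorem 7.** *Let $b=1/4$ and $L\ge2$.*

1. *Let $\pi=2^{-L-2}$ and $N\ge1/\pi$. If an algorithm always outputs at most $\frac14\binom KL$ itemsets, then its blind spot is at least $1/(8\sqrt{\pi N})$ for the uniform background and some itemset of size $L$.*
2. *Let $\pi=4^{-L}$ and $L\le k\le K$. If the blind spot of an algorithm is at most $k^{-L/2}/8$ for all backgrounds and all itemsets of size $L$, then on some distribution its expected output size is at least $\frac14\lfloor K/k\rfloor\binom kL$.*

By the second part, for fixed $L$ and large $K$, a guarantee $\eta$ forces $\Omega(K\eta^{-2+2/L})$ itemsets. For $\eta$ of order $N^{-1/2+\varepsilon}$ this is $\Omega(KN^{(1-2\varepsilon)(1-1/L)})$.

## 3 Testing Itemsets

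We want a test for each candidate $Y$ with two properties. It must react to the weight of $X$ whenever $Y\subseteq X$, and only a few candidates may pass. The first property will come from positivity and the second from orthogonality.

### 3.1 Anchors and Positive Tests

Fix an item $u$, called the *anchor*. The algorithm tries every anchor, and in the analysis $u\in X$. Let $p_0$ and $p_1$ be the distributions of $t-u$ given $u\notin t$ and $u\in t$, respectively.

To *pad* a transaction, we insert each item of $A-u$ independently with probability $1/2$. A transaction that covers an itemset still covers it after padding. Let $\tilde p_0$ and $\tilde p_1$ be the padded distributions.

**Lemma 8.** *Let $p$ be $b$-noisy with $\mathit{fr}(u)\ge\pi$.*

1. *Under $\tilde p_0$, the probability that an item is present, given the values of any other items, lies in $[1/2,\,1-b/2]$.*
2. *We have $\tilde p_1\le\tilde p_0/(b\pi)$ pointwise.*
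3. *Giving weight $x$ to an itemset $Z\ni u$ leaves $p_0$ unchanged and reweights $p_1$ by $\exp(xS_{Z-u})$.*

The last claim is important. Transactions without the anchor tell us about the background, and they reveal nothing about the weight.

A fixed test that is positive on the transactions covering $Z$ can be close to zero for only a few weights.

**Lemma 9.** *Let $u\in Z$ and $|Z|\ge2$. Let the weight $x$ of $Z$ range over an interval on which the distribution is $b$-noisy and $\mathit{fr}(Z)\ge\pi'$. Let $\varphi$ be a function that does not depend on $x$ and is at least $\alpha>0$ on all transactions covering $Z-u$. Then the set of $x$ with $|E_{\tilde p_1}\varphi|\le\gamma$ has length at most $2\gamma/(\alpha b\pi')$.*

### 3.2 Making the Tests Nearly Orthogonal

Set $\beta=\sqrt{2/b}$. Let $\mathcal B$ be a family of subsets of $A-u$, called a *block*. A *forecaster* visits the items occurring in $\mathcal B$ in a fixed order. Before seeing whether item $a$ is present, it chooses $\rho_a\in[1/\beta,1]$ as a function of the earlier items. Define
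$$\xi_a=\begin{cases}\rho_a&\text{if } a\in t,\\ -1/\rho_a&\text{if } a\notin t,\end{cases}\qquad \psi_Y=\prod_{a\in Y}\xi_a,\qquad \psi=(\psi_Y)_{Y\in\mathcal B}.$$

For every forecaster, $\psi_Y$ is positive on the transactions covering $Y$. If $\rho_a^2$ were the true conditional odds that $a$ is absent, the functions $\psi_Y$ would also be orthonormal under $\tilde p_0$. These odds cannot be learned in general. However, any one quadratic inequality implied by orthonormality can be enforced without knowing them.

**Lemma 10.** *For every symmetric matrix $W$ indexed by $\mathcal B$ there is a forecaster such that*
$$E\big[\psi^{\mathsf T}W\psi\big]\le\operatorname{tr}W$$
*under every distribution satisfying Claim 1 of Lemma 8. It can be evaluated in time polynomial in $\sum_{Y\in\mathcal B}|Y|$.*

Algorithm 1 handles all directions at once. It updates $W$ by matrix exponential weights and averages the resulting forecasters.

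> **Algorithm 1:** Train$(\mathcal B,j,t_1,\dots,t_T)$.
>
> 1. $H\leftarrow0$.
> 2. For $s=1,\dots,T$:
>    - $W\leftarrow\sum_{k=0}^{2T}H^k/k!$;
>    - $\psi^s\leftarrow$ the functions given by Lemma 10 for $W$;
>    - $H\leftarrow H+\psi^s(t_s)\psi^s(t_s)^{\mathsf T}/T$.
> 3. Return $\varphi_Y=\beta^{-j}\,T^{-1}\sum_s\psi^s_Y$ for each $Y\in\mathcal B$.

**Theorem 11.** *Let $p$ be as in Lemma 8. Let $\mathcal B$ have at most $n$ itemsets, each of size at most $j$. Let $T\ge n\beta^{2j}$ and $\lambda\ge\max(1,\ln n)$. Then $|\varphi_Y|\le1$, and $\varphi_Y\ge\beta^{-2j}$ on the transactions covering $Y$. If $t_1,\dots,t_T$ are drawn independently from $\tilde p_0$, then with probability at least $1-2e^{-\lambda}$,*
$$\sum_{Y\in\mathcal B}\big(E_{\tilde p_1}\varphi_Y\big)^2\le\frac{16\lambda}{b\pi}. \tag{2}$$

Eq. 2 is what prevents the pattern explosion: only $O(\lambda/(b\pi\tau^2))$ members of a block can have a mean larger than $\tau$ in absolute value.

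## 4 Mining Itemsets

### 4.1 The Algorithm

The algorithm starts from the singletons and doubles the size of the candidates from one *stage* to the next. A stage consists of several *rounds*, each of which thins out the candidates.

Set $q=\lceil1/\varepsilon\rceil$. There are stages $d=0,\dots,\lceil\log L\rceil$ with $2q^2$ rounds each, and $R$ denotes the total number of rounds. For a round $i$ in stage $d$, write $j_i=\min(2^d,L)$. Let
$$\lambda=\lceil4q\ln N\rceil,\qquad n=h^q,\qquad T=\lceil n\beta^{2L}\rceil,$$
where $h$ is the largest integer for which $2RT\le b\pi N$. Let $k^*$ be the largest integer with
$$16\lambda\,4^{k^*}\le b\pi\,h^{q-1}. \tag{3}$$
A *schedule* is a sequence $(k_1,\dots,k_R)\in\{0,\dots,k^*\}^R$. It determines how many transactions containing the anchor are read in each round. Finally, $C_0$ is a sufficiently large constant depending on $\varepsilon$.

> **Algorithm 2:** Mine$(D,b,\pi,L)$.
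>
> 1. Let $\mathcal L$ consist of the empty set and the singletons. If $N<(b^L\pi)^{-C_0}$, return $\mathcal L$.
> 2. For each anchor $u$, cut the first $RT$ transactions without $u$ into $R$ *training batches*, and the first $RT$ with $u$ into $R$ *test batches*. Pad them. Skip $u$ if there are too few transactions.
> 3. For each remaining anchor $u$ and each schedule, let $\mathcal C$ be the singletons of $A-u$. For $i=1,\dots,R$:
>    - if round $i$ opens a stage $d\ge1$, set $\mathcal C\leftarrow\{Y\cup Y' : Y,Y'\in\mathcal C,\ |Y\cup Y'|<L\}$;
>    - cut $\mathcal C$, in a fixed order, into $\lceil|\mathcal C|/n\rceil$ blocks of size at most $n$;
>    - run Train on each block, with $j_i$ and training batch $i$;
>    - let $\hat c_i(Y)$ be the average of $\varphi_Y$ over the first $2\lambda4^{k_i}$ transactions of test batch $i$;
>    - in each block keep the $h^{q-1}$ itemsets with the largest $|\hat c_i(Y)|$ (all, if there are fewer), breaking ties in a fixed order.
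> 4. For every $Y$ left at the end of a run with anchor $u$, add $Y\cup\{u\}$ and its subsets to $\mathcal L$. Return $\mathcal L$.

**Proposition 12.** *Algorithm 2 satisfies the time and size bounds of Theorem 4.*

### 4.2 Controlling the Adaptivity

Lemma 9 requires a test that does not depend on the weight. Our tests are trained on candidates that survived earlier rounds, and survival does depend on the weight. A background could exploit this by releasing, for each weight, decoys that steer the next test of a true subset to zero.

The schedules prevent this. After reading $M$ transactions with the anchor, the algorithm knows the weight only to within about $M^{-1/2}$. The next test cannot be steered more accurately than that, so a somewhat larger batch is likely to expose the subset. The probabilities of needing a much larger batch telescope over the rounds, which is why the exponent $1/2$ survives.

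The following theorem implies both Theorem 4 and Theorem 6.

**Theorem 13.** *Let $2\le|X|\le L$, $u\in X$ and $0<\sigma\le1$. Let $\mathcal Z$ be a family of subsets of $X$, each containing $u$ and at least one other item. Starting from any background, give the members of $\mathcal Z$ independent weights $z_Z$, uniform on $[-\sigma,\sigma]$. Assume that for all $z$ the distribution is $b$-noisy and $\mathit{fr}(u)\ge\pi$.*

*Assume also that for each round $i$, every nonempty $Y\subseteq X-u$ with $|Y|\le j_i$ has a witness: a superset $Z\in\mathcal Z$ with $\mathit{fr}(Z)\ge\pi_i$ for all $z$. Then, for $N\ge K^\varepsilon$,*
$$P(X\notin\mathcal L)\ \le\ \frac{(b^L\pi)^{-C}\,N^{-1/2+\varepsilon}}{\sigma\,\pi_1\cdots\pi_R},$$
*where $C$ depends only on $\varepsilon$.*

## 5 Related Work

Itemsets have been assessed against the independence model [11] and against maximum entropy models that grow during the search [14]. The Bayesian score of Tatti [17] is the starting point of this paper. These approaches need a tractable model of the background. We need none, but we produce only a list of candidates and do not compute their scores.

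Learning a whole exponential model of order $L$ and bounded width takes time $K^{O(L)}$ [9, 12]. The noisy parity problem suggests that this cannot be avoided in the worst case [3, 12]. Gaitonde, Moitra and Mossel [8] obtain nearly quadratic time for models of bounded degree, but they observe a trajectory of the Glauber dynamics in place of independent transactions.

The closest results come from smoothed analysis. Kalai, Samorodnitsky and Teng [10] find large Fourier coefficients level by level under randomly perturbed product distributions. The idea that a perturbation exposes an interaction through its subsets is taken from their work. Chandrasekaran and Klivans [4] learn juntas under Markov random fields of logarithmic degree with perturbed external fields. Kocaoglu et al. [13] learn sparse polynomials with perturbed coefficients under the uniform distribution. All of these restrict the dependency structure. Our problem would also be easy if $p_0$ were a known product distribution, since one Fourier basis would then serve in every round. To our knowledge, no earlier result handles an unknown background restricted only by Eq. 1.

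Several of our tools are borrowed. Asking for a list follows list-decodable learning [5]. Claim 1 of Lemma 8 is a Santha–Vazirani condition [16]. With the true conditional odds, the functions $\psi_Y$ form the classical chaos basis of a binary process [15]. Lemma 10 is an instance of defensive forecasting [19]. Theorem 11 uses matrix exponential weights [2] and the trace method of [18]. Candidates are joined in the spirit of Apriori [1], and limiting information in order to control adaptivity is the theme of adaptive data analysis [7].

## 6 Conclusions

In noisy data, a frequent itemset with a generic weight can be placed on a short list in polynomial time, however complicated the background is. The dependence on the number of transactions is optimal up to $N^\varepsilon$.

Two limitations remain. The factor $\pi^{-O(\log L)}$ in Theorem 4 is slightly superpolynomial in $1/\pi$, and we can remove the logarithm only under the assumptions of Theorem 6. The exponents $c$ and $C$ are large, so the algorithm is not practical as stated, and we report no experiments.

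## Appendix

Constants in $O(\cdot)$ may depend on $\varepsilon$. Appendix A uses the results proved in Appendices B and C.

## A Proofs for Section 2

**Proof of Theorem 4.** The time and size bounds are Proposition 12. Itemsets with at most one item are always output, so let $|X|\ge2$.

The constraints in Eq. 1 are linear in $e^r$, and $\mathit{fr}(X)$ is monotone in $r$. Hence $J$ is an interval. The odds $\mathit{fr}(X)/(1-\mathit{fr}(X))$ are proportional to $e^r$ and lie in $[\pi,1/b]$ on $J$, so $|J|\le\ln(1/(b\pi))$.

Cut $J$ into at most $1/(b\pi)$ intervals of length at most 2. On an interval of length $2\sigma$, absorb the midpoint into the background and apply Theorem 13 with any $u\in X$, $\mathcal Z=\{X\}$ and $\pi_i=\pi$. The interval contributes at most $2(b^L\pi)^{-O(1)}\pi^{-R}N^{-1/2+\varepsilon}$ to the blind spot. Since $R=O(\log L)$, the bound follows. ∎

**Proof of Corollary 5.** Itemsets with more than $L$ items have $sc_\pi(X)=0$. Given $D$, the list is independent of the model and its parameters. Hence
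$$E\big[sc_\pi(X)\mathbf 1(X\notin\mathcal L)\big]=P\big(X\in\mathit{fam}(M),\ \mathit{fr}(X)\ge\pi,\ X\notin\mathcal L\big).$$
Condition on a model containing $X$ and on all its parameters except $r_X$. This fixes a background, and on the event above $r_X$ is admissible. By Theorem 4 the conditional probability is at most $\eta/\sigma$. Thus the right side is at most $(\eta/\sigma)P(X\in\mathit{fam}(M))$. Sum over $X$. ∎

**Proof of Theorem 6.** We may assume $|X|\ge2$. Pick $u\in X$, condition on the weights of the subsets not containing $u$, and absorb them into the background. Apply Theorem 13 with $Y\cup\{u\}$ as the witness of $Y$ and $\pi_i=b^{j_i+1}$. The sizes $j_i$ grow geometrically from stage to stage, so $\sum_i(j_i+1)=O(L)$. ∎

**Proof of Theorem 7.** *Part 1.* Let the background be uniform. By averaging, some $X$ of size $L$ is missed with probability at least $3/4$ on uniform data.

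For $|r|\le1$, all conditional log-odds lie in $[-1,1]$, and $2^{-L}/e\le\mathit{fr}(X)\le e2^{-L}$. So $r$ is admissible. The second derivative of $\mathit{KL}(p^\circ\|p_r)$ in $r$ is the variance of $S_X$, which is at most $4e\pi$. Therefore $\mathit{KL}(p^\circ\|p_r)\le2e\pi r^2$.

If $|r|\le1/(8\sqrt{\pi N})$, the divergence between the two datasets is below $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Thus $X$ is missed with probability at least $1/2$ on an interval of length $1/(4\sqrt{\pi N})$.

*Part 2.* Form $\lfloor K/k\rfloor$ disjoint groups of $k$ items and set $\sigma=k^{-L/2}/4$. Starting from the uniform distribution, give each $L$-subset of each group an independent weight, uniform on $[-\sigma,\sigma]$.

A conditional log-odds is a sum of at most $k^{L-1}$ weights. By Hoeffding's inequality it leaves $[-1,1]$ with probability at most $2e^{-8k}$. Call a group *tame* if this happens for none of its at most $k2^k$ log-odds. A group is tame with probability at least $1/2$. Reset the weights of all other groups to zero. The resulting distribution is $1/4$-noisy, and all itemsets of size $L$ have frequency at least $4^{-L}$.

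Fix an $L$-subset $X$ of a group and condition on all other drawn weights. Whenever the group is tame, the distribution is obtained from one fixed background by giving $X$ its weight, and this weight is admissible. So the probability that the group is tame and $X$ is missed is at most $(k^{-L/2}/8)/(2\sigma)=1/4$. Hence $X$ is output with probability at least $1/4$. Summing over $X$ and fixing the best choice of weights proves the claim. ∎

## B Proofs for Section 3

**Proof of Lemma 8.** Under $p_0$, condition on the original values and the padding of all items other than $a$. Then $a$ is originally absent with probability in $[b,1]$, so it is absent after padding with probability in $[b/2,1/2]$. Averaging gives Claim 1.

For $u\notin t$, Eq. 1 gives $p_1(t)=p(t\cup\{u\})/\mathit{fr}(u)\le p(t)/(b\pi)\le p_0(t)/(b\pi)$. Padding preserves this inequality, which proves Claim 2. Claim 3 holds because $S_Z$ vanishes on transactions without $u$. ∎

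**Proof of Lemma 9.** Let $\theta(x)$ be the probability under $p_1$ of covering $Z-u$. Then $\pi'\le\theta\le1-b$. Write
$$c(x)=E_{\tilde p_1}\varphi=(1-\theta)c'+\theta c'',$$
where $c''$ and $c'$ are the means of $\varphi$ given that the transaction before padding does or does not cover $Z-u$. Neither depends on $x$, and $c''\ge\alpha$.

The odds $\theta/(1-\theta)$ are proportional to $e^x$. Hence the derivative of $c/(1-\theta)$ is $c''\theta/(1-\theta)\ge\alpha\pi'$. Finally, $|c|\le\gamma$ implies $|c/(1-\theta)|\le\gamma/b$. ∎

**Proof of Lemma 10.** Number the items occurring in $\mathcal B$ as $1,\dots,m$. Write $Y_{\le a}$ and $Y_{>a}$ for the parts of $Y$ up to and after item $a$. Define
$$V_a=\sum_{Y,Y'\in\mathcal B:\ Y_{>a}=Y'_{>a}}W_{YY'}\,\psi_{Y_{\le a}}\psi_{Y'_{\le a}} .$$
Then $V_0=\operatorname{tr}W$ and $V_m=\psi^{\mathsf T}W\psi$.

Consider a pair occurring in $V_a$. If neither set contains $a$, its term is the same as in $V_{a-1}$. If both contain $a$, its term has been multiplied by $\xi_a^2$. If exactly one contains $a$, the term is new and has a single factor $\xi_a$. Therefore
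$$V_a-V_{a-1}=F\xi_a+G(\xi_a^2-1),$$
where $F$ and $G$ are computable from the items before $a$. Since $(\xi_a-\rho_a)(\xi_a+1/\rho_a)=0$, we have $\xi_a^2-1=(\rho_a-1/\rho_a)\xi_a$. So
$$V_a-V_{a-1}=g(\rho_a)\,\xi_a,\qquad g(\rho)=F+G(\rho-1/\rho).$$

Let $v\in[1/2,1-b/2]$ be the unknown conditional probability that $a$ is present. We choose $\rho_a$ as follows.

- If $g$ has a zero in $[1/\beta,1]$, choose one by solving a quadratic equation. The increment vanishes.
- If $g>0$ on the interval, choose $\rho_a=1/\beta$. The conditional mean of $\xi_a$ is $(v-(1-v)\beta^2)/\beta\le0$, since $(1-v)\beta^2\ge1$.
- If $g<0$ on the interval, choose $\rho_a=1$. The conditional mean of $\xi_a$ is $2v-1\ge0$.

In every case the increment has nonpositive conditional mean, so $EV_m\le V_0$. ∎

The next proof uses two standard inequalities for symmetric matrices. The first is the Golden–Thompson inequality $\operatorname{tr}e^{H+U}\le\operatorname{tr}(e^He^U)$ [6]. The second [18, Corollary 3.3] states that for fixed $H$ and random $U$,
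$$E\operatorname{tr}e^{H+U}\le\operatorname{tr}\exp\big(H+\ln Ee^U\big). \tag{4}$$

**Proof of Theorem 11.** The pointwise bounds hold because $|\xi_a|\le\beta$, and $\xi_a\ge1/\beta$ when $a$ is present.

Let $U_s=\psi^s(t_s)\psi^s(t_s)^{\mathsf T}/T$ and $H_s=U_1+\dots+U_s$. Since $\|\psi^s\|^2\le n\beta^{2j}\le T$, we have $0\preceq U_s\preceq I$ and $0\preceq H_s\preceq TI$. Write $E_s$ for the expectation given $t_1,\dots,t_{s-1}$, and let $\bar U_s=E_sU_s$.

For $0\le x\le T$, Markov's inequality for a Poisson variable gives $e^x/2\le\sum_{k\le2T}x^k/k!\le e^x$. So the matrix $W$ of step $s$ satisfies $e^{H_{s-1}}/2\preceq W\preceq e^{H_{s-1}}$. The Golden–Thompson inequality, the bound $e^{U_s}\preceq I+2U_s$, and Lemma 10 give
$$E_s\operatorname{tr}e^{H_s}\le\operatorname{tr}e^{H_{s-1}}+4E_s\operatorname{tr}(WU_s)\le(1+4/T)\operatorname{tr}e^{H_{s-1}} .$$
Thus $E\operatorname{tr}e^{H_T}\le e^4n$. By Markov's inequality, with probability at least $1-e^{-\lambda}$,
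$$H_T\preceq(\lambda+\ln n+4)I.$$

Next, $E_se^{-U_s}\preceq I-\bar U_s/2$, so $\ln E_se^{-U_s}\preceq-\bar U_s/2$. By Eq. 4 and the monotonicity of the trace exponential, $\operatorname{tr}\exp\sum_{s'\le s}(\bar U_{s'}/2-U_{s'})$ is a supermartingale. It starts at $|\mathcal B|\le n$, so with probability at least $1-e^{-\lambda}$,
$$\tfrac12\textstyle\sum_s\bar U_s-H_T\preceq(\lambda+\ln n)I .$$

If both bounds hold, then $\sum_s\bar U_s\preceq16\lambda I$. For a unit vector $v$, Jensen's inequality and Claim 2 of Lemma 8 now give
$$\big(E_{\tilde p_1}v^{\mathsf T}\varphi\big)^2\le\frac{E_{\tilde p_0}(v^{\mathsf T}\varphi)^2}{b\pi}\le\frac1{b\pi T}\sum_sE_{\tilde p_0}(v^{\mathsf T}\psi^s)^2=\frac{v^{\mathsf T}\big(\sum_s\bar U_s\big)v}{b\pi}\le\frac{16\lambda}{b\pi}.$$
Maximizing over $v$ gives Eq. 2. ∎

## C Proofs for Section 4

If $N<(b^L\pi)^{-C_0}$, Proposition 12 is immediate, and the bound of Theorem 13 exceeds 1 once $C\ge C_0$. So assume $N\ge(b^L\pi)^{-C_0}$. Note that $\beta^2\le b^{-2}$ and $b^{-L}\ge2^L\ge4$. For large enough $C_0$, the maximality of $h$ and $k^*$ gives
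$$n\ge\frac{b\pi N}{2^{q+2}R\beta^{2L}}\ge\sqrt N,\qquad 0\le k^*\le\log N,\qquad 2^{-k^*}\le8\sqrt{\frac{\lambda}{b\pi}}\;n^{-(1-1/q)/2}. \tag{5}$$
Moreover $L\le\log N$, so $R=O(\log\log N)$ and
$$(\log N)^{O(R)}=O(N^{\varepsilon/2}). \tag{6}$$
By Eq. 3, $2\lambda4^{k^*}\le T$, so the test batches are large enough.

**Proof of Proposition 12.** We have $K\le N^q\le n^{2q}=h^{2q^2}$. For $g\ge q$, a round reduces at most $h^g$ candidates to at most $h^{g-1}$. Hence a stage that starts with at most $h^{2q^2}$ candidates ends with at most $n$, and the next stage starts with at most $n^2$.

One run therefore adds at most $2^Ln\le N$ itemsets. There are at most $K(k^*+1)^R$ runs, so Eq. 6 gives the size bound.

A round has at most $\max(K,n^2)$ blocks. A block involves at most $nL$ items, and training and testing it takes time polynomial in $N$ with an absolute exponent. The total number of rounds in all runs is $O(KN)$. This gives the time bound. ∎

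**Proof of Theorem 13.** We consider only the anchor $u$.

*Step 1: independent streams.* Generate the data by first deciding which transactions contain $u$, and then filling them in from two infinite independent streams with distributions $p_0$ and $p_1$. Each kind of transaction has expected count at least $b\pi N\ge2RT$. By Chernoff's bound, both counts are at least $RT$ except with probability $2e^{-RT/4}=O(1/N)$. At this cost we may assume that the algorithm reads directly from the streams. By Lemma 8, the training batches and all padding bits are then independent of $z$.

*Step 2: a good event.* Fix a schedule and write $\tau_i=2^{-k_i}$. For a candidate $Y$ of round $i$, let $c_i(Y)=E_{\tilde p_1}\varphi_Y$. The candidates and tests of round $i$ are determined by the training batches, the padding, and the test transactions read *before* round $i$. In particular, they do not depend on $k_i,\dots,k_R$.

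For $Z\in\mathcal Z$, let $\theta(Z)$ be the probability under $p_1$ of covering $Z-u$. Let $\hat\theta_i(Z)$ be the fraction of the test transactions read in round $i$ that cover $Z-u$ before padding.

Let $\mathcal G$ be the event that, for all schedules and rounds, all blocks satisfy Eq. 2 and
$$|\hat c_i(Y)-c_i(Y)|\le\tau_i,\qquad|\hat\theta_i(Z)-\theta(Z)|\le\tau_i$$
for all candidates $Y$ and all $Z\in\mathcal Z$. Each round uses fresh batches. By Theorem 11 and Hoeffding's inequality, each condition fails with probability at most $2e^{-\lambda}\le2N^{-4q}$. There are $O(N^{2q+1})$ conditions, so $\mathcal G$ fails with probability $O(1/N)$.

On $\mathcal G$, every candidate with $|c_i(Y)|>3\tau_i$ survives round $i$. Indeed, it has $|\hat c_i(Y)|>2\tau_i$. Every member of its block with $|\hat c_i|>2\tau_i$ has $|c_i|>\tau_i$, and by Eqs. 2 and 3 there are at most $h^{q-1}$ such members.

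*Step 3: what a failure implies.* Let $k_0$ be the smallest integer with $\tau_0=2^{-k_0}\le\sigma$. If $k_0>k^*$, then $2^{-k^*}>\sigma$ and the bound in Eq. 8 below is trivial. So assume $k_0\le k^*$.

Order the items of $X-u$ and cut them into consecutive runs of length $2^d$, the last possibly shorter. Call these the *pieces* of stage $d$. Each piece of a later stage is the union of two, possibly equal, pieces of the previous stage. The only piece of the last stage is $X-u$.

Assume that $\mathcal G$ holds and $X\notin\mathcal L$. We build a schedule one round at a time, keeping all pieces of the current stage among the candidates. In round $i$, let $Y_i$ be a piece with the smallest $|c_i|$. Let $k_i$ be the smallest $k\in[k_{i-1},k^*]$ with $3\cdot2^{-k}<|c_i(Y_i)|$. If such a $k$ exists, all pieces survive. Otherwise set $k_i=k^*+1$ and stop.

Since $X\notin\mathcal L$, we stop in some round $m\le R$. By minimality, $|c_i(Y_i)|\le6\tau_i$ whenever $k_i>k_{i-1}$.

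The sequence just built depends on $z$, so we take a union bound over its possible values. Fix $m$, integers $k_0\le\dots\le k_{m-1}<k_m=k^*+1$, and pieces $Y_1,\dots,Y_m$. There are at most $R((k^*+1)L)^R$ choices. For $0\le i\le m$, let $\mathcal E_i(w)$ be the event that the following hold for all rounds $i'\le i$ of the run with this schedule:

- if $k_{i'}>k_{i'-1}$, then $Y_{i'}$ is a candidate and $|c_{i'}(Y_{i'})|\le w\tau_{i'}$;
- if $i'<m$, then $|\hat\theta_{i'}(Z)-\theta(Z)|\le w\tau_{i'}$ for all $Z\in\mathcal Z$.

We have shown that $\mathcal G$ and $X\notin\mathcal L$ imply $\mathcal E_m(6)$ for one of the choices.

*Step 4: one round.* We claim that for $1\le i\le m$ and $6\le w\le R+6$,
$$P(\mathcal E_i(w))\le\kappa_i\,\frac{\tau_i}{\tau_{i-1}}\,P(\mathcal E_{i-1}(w+1)),\qquad\kappa_i=\frac{22\lambda(R+7)^3\beta^{2j_i}}{b\pi_i}. \tag{7}$$
If $k_i=k_{i-1}$, this holds because $\kappa_i\ge1$. So let $k_i>k_{i-1}$, let $Z$ be the witness of $Y_i$, and write $x=z_Z$.

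Condition on the training batches, the padding bits and the other weights. Then $x$ is still uniform on $[-\sigma,\sigma]$. Let $\omega$ be the sequence of unpadded test transactions read before round $i$, and let $P_x(\omega)$ be its probability. The events $\mathcal E_{i-1}(\cdot)$ are determined by $(\omega,x)$. By Claim 3 of Lemma 8, for every possible $\omega$,
$$\frac{d}{dx}\ln P_x(\omega)=\sum_{i'<i}2\lambda\tau_{i'}^{-2}\big(\hat\theta_{i'}(Z)-\theta(Z)\big).$$

Set $\nu=\tau_{i-1}/(2\lambda R(R+7))$, which is at most $\sigma$. Cut $[-\sigma,\sigma]$ into cells of length between $\nu/2$ and $\nu$. Call a pair $(\omega,I)$, where $I$ is a cell, *active* if $\mathcal E_{i-1}(w)$ holds at $(\omega,x)$ for some $x\in I$. Only active pairs contribute to $P(\mathcal E_i(w))$. An active pair has three properties.

First, $\mathcal E_{i-1}(w+1)$ holds at $(\omega,x)$ for all $x\in I$. With $\omega$ fixed, the quantities $c_{i'}(\cdot)$ and $\theta(\cdot)$ are means of fixed functions with values in $[-1,1]$. Their derivatives in $x$ are covariances with an indicator, so they are at most 1 in absolute value. Hence these quantities move by at most $\nu\le\tau_{i'}$ on $I$.

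Second, it follows that on $I$
$$\Big|\frac d{dx}\ln P_x(\omega)\Big|\le\sum_{i'<i}\frac{2\lambda(w+1)}{\tau_{i'}}\le\frac1\nu .$$
So $P_x(\omega)$ varies by a factor of at most $e$ on $I$, and $\max_{x\in I}P_x(\omega)\le(2e/\nu)\int_IP_x(\omega)\,dx$.

Third, $\omega$ determines whether $Y_i$ is a candidate and, if so, its test $\varphi_{Y_i}$. This test is at least $\beta^{-2j_i}$ on all transactions covering $Z-u$. By Lemma 9, the set of $x$ with $|c_i(Y_i)|\le w\tau_i$ has length at most $2w\tau_i\beta^{2j_i}/(b\pi_i)$.

By the last two properties, an active pair contributes to $P(\mathcal E_i(w))$ at most
$$\frac{2w\tau_i\beta^{2j_i}}{b\pi_i}\cdot\frac{2e}\nu\cdot\frac1{2\sigma}\int_IP_x(\omega)\,dx\ \le\ \kappa_i\,\frac{\tau_i}{\tau_{i-1}}\cdot\frac1{2\sigma}\int_IP_x(\omega)\,dx .$$
By the first property, the terms $\frac1{2\sigma}\int_IP_x(\omega)\,dx$ of the active pairs sum to at most $P(\mathcal E_{i-1}(w+1))$. Removing the conditioning proves Eq. 7.

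*Step 5: telescoping.* Apply Eq. 7 for $i=m,\dots,1$, starting with $w=6$. The ratios multiply to $\tau_m/\tau_0\le2^{-k^*}/\sigma$. Together with Steps 1–3 this gives
$$P(X\notin\mathcal L)\le O(1/N)+R\big((k^*+1)L\big)^R\;\frac{2^{-k^*}}\sigma\prod_{i=1}^R\kappa_i . \tag{8}$$

Since $\sum_ij_i=O(L)$, we have $\prod_i(\beta^{2j_i}/b)=b^{-O(L)}$. By Eq. 5,
$$2^{-k^*}\le\sqrt\lambda\,(b^L\pi)^{-O(1)}N^{-1/2+\varepsilon/2}.$$
Apart from $1/(\sigma\pi_1\cdots\pi_R)$, the remaining factors, including $\sqrt\lambda$, amount to $(\log N)^{O(R)}$. By Eq. 6 this is $O(N^{\varepsilon/2})$. Constant factors are absorbed by powers of $b^{-L}\ge4$, and the theorem follows. ∎
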